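# A Short Proof of the Generalization Bound for Learning the Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

A forecaster that uses expert advice needs a small pool of good experts, and such a pool can be learned from previously observed sequences. Eban, Birnbaum, Shalev-Shwartz and Globerson (2012) showed that learning $r$ experts from $m$ sequences, using a class of complexity $C$, incurs an estimation error of $\tilde O(\sqrt{rC/m})$. The usual route to this bound combines a truncated version of Dudley's entropy integral with a concentration inequality. We give a complete one-page proof that uses neither. It rests on two observations: squaring the number of candidate pools increases the error by at most a fixed amount, and at most $2^m$ candidates ever matter. The only inequalities we take for granted are those of Jensen, Minkowski and Markov. We also show that the assumption of bounded sequence length can be dropped, and that the resulting dependence on $m$ is optimal.

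## 1. Introduction

Prediction with expert advice is a standard way to forecast the symbols of a sequence one at a time. Given a pool of $r$ experts, the Weighted Majority algorithm (Littlestone and Warmuth, 1994) has an expected error rate within $O(\sqrt{\log(r)/T})$ of the best expert on any sequence of length $T$. This is useful even for short sequences, provided that the pool contains a suitable expert.

Eban et al. (2012) proposed to choose the pool using a training set of sequences, charging each sequence the loss of the expert that fits it best. Their main result, Theorem 2 of that paper, says that this training loss is reliable for all pools simultaneously. Up to logarithmic factors, the sample size it requires is linear in $r$.

The difficulty lies in the rate. The theorem assumes covers whose logarithmic size grows like $1/\epsilon^2$ at accuracy $\epsilon$. A union bound over one cover gives an error of about $\epsilon+1/(\epsilon\sqrt m)$, which is at best of order $m^{-1/4}$. To reach $m^{-1/2}$, one normally proves a maximal inequality and chains it into an entropy integral. That integral diverges here, so it has to be truncated and the remainder estimated. A separate concentration inequality then turns the expectation bound into one that holds with high probability.

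We replace these steps by a single recursion. Let $M(n)$ measure how much one can overfit by choosing among $2^n$ candidate pools. Those among $2^{2n}$ candidates can be rounded to a cover of size $2^n$, with an error proportional to $1/\sqrt n$. Maximizing over the rounding errors costs a factor proportional to $\sqrt n$. The two factors cancel, so $M(2n)-M(n)$ has a bound that does not depend on $n$. Once the data are fixed, the only randomness left is $m$ signs, so $M(n)$ stops growing at $n=m$. Thus $\log m$ equal steps suffice, and there is no remainder. Defining $M$ through a moment lets the same recursion handle the confidence parameter.

## 2. Problem Formulation

Let $\Sigma$ be a finite alphabet and $Y$ a set of possible predictions. An expert is a function $f:\Sigma^*\to Y$. We are given a class $\mathcal H$ of experts and a loss $\ell:Y\times\Sigma\to\mathbb R$. A *pool* is a nonempty set $F\subseteq\mathcal H$ with $|F|\le r$. For a nonempty sequence $\mathbf x$, the loss of an expert and the hindsight loss of a pool are

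$$L(f,\mathbf x)=\frac1{\mathrm{len}(\mathbf x)}\sum_{t=1}^{\mathrm{len}(\mathbf x)}\ell\big(f(\mathbf x_{1:t-1}),x_t\big),\qquad L(F,\mathbf x)=\min_{f\in F}L(f,\mathbf x).$$

The training set $S=(\mathbf x^{(1)},\dots,\mathbf x^{(m)})$ consists of independent draws from a distribution $\mathcal D$ over nonempty sequences. Write

$$L_{\mathcal D}(F)=\mathop{\mathbb E}_{\mathbf x\sim\mathcal D}L(F,\mathbf x),\qquad L_S(F)=\frac1m\sum_{i=1}^mL(F,\mathbf x^{(i)}).$$

Our goal is to bound the largest estimation error over all pools,

$$\Delta=\sup_F\,|L_{\mathcal D}(F)-L_S(F)|.$$

Since $\Sigma^*$ is countable, no measurability questions arise. Logarithms are to base 2, and $\|X\|_p=(\mathbb E|X|^p)^{1/p}$. We denote by $\sigma$ a uniformly random vector in $\{\pm1\}^m$, independent of the data.

## 3. Analysis

We use the complexity measure of Eban et al. (2012). An *example* is a pair $(z,y)\in\Sigma^*\times\Sigma$, consisting of a history and a next symbol.

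**Definition 1** *The class $\mathcal H$ has complexity $C$ if, for every $q$ examples and every $\epsilon>0$, there is a set $\mathcal H'\subseteq\mathcal H$ of size at most $(2q)^{C/\epsilon^2}$ with the following property. Each $f\in\mathcal H$ has an approximant $f'\in\mathcal H'$ such that $|\ell(f(z),y)-\ell(f'(z),y)|\le\epsilon$ on all $q$ examples.*

**Theorem 1** *Suppose that $\mathcal H$ has complexity $C>0$, that $L(F,\mathbf x)\in[0,b]$ for all pools $F$ and sequences $\mathbf x$, and that sequences drawn from $\mathcal D$ have length at most $T$. Then for every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\Delta\le 12\log(m)\sqrt{\frac{rC\log(4mT)}{m}}+4b\sqrt{\frac{\log(4/\delta)}{m}}.$$

Theorem 2 of Eban et al. makes these assumptions with $b=\sqrt C$, and concludes that $L_{\mathcal D}(F)\le L_S(F)+\tilde O(\sqrt{rC/m})$ for all $F$ of size $r$. Theorem 1 gives this conclusion in two-sided form and with explicit constants. (If $C=0$, their losses vanish and there is nothing to prove.)

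The proof uses one elementary estimate.

**Lemma 1** *Let $n$ be even and $1\le p\le n$. If a nonempty set $V\subseteq[-a,a]^m$ has at most $2^n$ elements, then*

$$\Big\|\max_{v\in V}\frac{|\langle\sigma,v\rangle|}{m}\Big\|_p\le 2a\sqrt{\frac nm}.$$

**Proof** Expand $\langle\sigma,v\rangle^n$ as a sum over tuples $(i_1,\dots,i_n)$. A term has mean zero unless its $n$ positions can be split into pairs carrying equal indices. There are $(n-1)(n-3)\cdots1\le n^{n/2}$ pairings, and each allows $m^{n/2}$ tuples. Hence $\mathbb E\langle\sigma,v\rangle^n\le a^n(nm)^{n/2}$. Bounding the maximum by the sum gives

$$\mathbb E\max_{v\in V}\langle\sigma,v\rangle^n\le(2a)^n(nm)^{n/2}.$$

Take $n$-th roots and use $\|\cdot\|_p\le\|\cdot\|_n$. ∎

**Proof of Theorem 1** Let $p$ be the least even integer with $2^{-p}\le\delta$, so that $2\le p\le\log(4/\delta)$. Put $K=rC\log(4mT)$.

*Random signs.* Draw an independent copy $\tilde S=(\tilde{\mathbf x}^{(1)},\dots,\tilde{\mathbf x}^{(m)})$ of $S$, and let

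$$Z_F=\frac1m\sum_{i=1}^m\sigma_i\big(L(F,\tilde{\mathbf x}^{(i)})-L(F,\mathbf x^{(i)})\big).$$

We have $L_{\mathcal D}(F)=\mathbb E L_{\tilde S}(F)$, and exchanging $\mathbf x^{(i)}$ with $\tilde{\mathbf x}^{(i)}$ preserves the joint distribution. Jensen's inequality therefore gives

$$\mathbb E\Delta^p\le\mathbb E\sup_F|L_{\tilde S}(F)-L_S(F)|^p=\mathbb E\sup_F|Z_F|^p.\tag{1}$$

Fix the $2m$ sequences, so that only $\sigma$ is random. Call a nonempty finite set of pools a *list*, and define

$$M(n)=\sup\Big\{\big\|\max_{F\in W}|Z_F|\big\|_p\;:\;W\text{ is a list of at most }2^n\text{ pools}\Big\}.$$

For each of the $2^m$ values of $\sigma$, we can choose a pool that comes arbitrarily close to attaining $\sup_F|Z_F|$. These choices form a list, so

$$M(n)=\big\|\sup_F|Z_F|\big\|_p\qquad\text{for all }n\ge m.\tag{2}$$

*Doubling.* We claim that

$$M(2n)\le M(n)+6\sqrt{K/m}\qquad\text{for all integers }n\ge p.\tag{3}$$

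The fixed sequences contain at most $2mT$ examples. Apply Definition 1 to them with $\epsilon=\sqrt{K/n}$. The number of pools contained in $\mathcal H'$ is at most $|\mathcal H'|^r\le2^{K/\epsilon^2}=2^n$. Round each pool $F$ to $F'=\{f':f\in F\}$. An average or a minimum moves by at most $\epsilon$ when each of its arguments does. Hence $|L(F,\mathbf x)-L(F',\mathbf x)|\le\epsilon$ on all $2m$ sequences, and

$$Z_F=Z_{F'}+\frac{\langle\sigma,v_F\rangle}{m}\qquad\text{for a fixed vector }v_F\in[-2\epsilon,2\epsilon]^m.$$

Now let $F$ range over a list $W$ of at most $2^{2n}$ pools. There are at most $2^n$ pools $F'$ and at most $2^{2n}$ vectors $v_F$. By the triangle inequality and Lemma 1,

$$\big\|\max_{F\in W}|Z_F|\big\|_p\le M(n)+4\sqrt{\frac Kn}\sqrt{\frac{2n}m}\le M(n)+6\sqrt{\frac Km}.$$

This proves (3).

*Conclusion.* Lemma 1 also gives $M(p)\le2b\sqrt{p/m}$. Since $p\ge2$, doubling $\lfloor\log m\rfloor$ times takes $p$ past $m$. By (2) and (3),

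$$\big\|\sup_F|Z_F|\big\|_p\le R,\qquad\text{where } R=6\log(m)\sqrt{K/m}+2b\sqrt{p/m}.$$

The number $R$ does not depend on the fixed sequences, so (1) yields $\mathbb E\Delta^p\le R^p$. By Markov's inequality, $\mathbb P[\Delta>2R]\le2^{-p}\le\delta$. ∎

## 4. The Logarithmic Factors

The proof of the main theorem is complete. Since the notation $\tilde O$ leaves the logarithms unspecified, we now examine those in $T$ and $m$.

### 4.1. Removing the bound on the length

The doubling step only has to round the pools of one finite list. For finitely many experts, a long sequence can be replaced by a small sample of its positions.

**Proposition 1** *Theorem 1 holds with no assumption on the sequence lengths if its first term is replaced by $36\log(m)\sqrt{rC\log(128m^3)/m}$.*

**Proof** The length was used only in (3). It suffices to prove (3) with $18$ in place of $6$ and with $K=rC\log(128m^3)$. By (2) we may assume $n<m$. Fix a list $W$ of at most $2^{2n}$ pools, and let $G$ be the set of experts occurring in it. Then $|G|\le r4^m$.

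For $q=1$ and any $\epsilon>\sqrt C$, Definition 1 gives a cover of size one. So the losses of two experts on any example differ by at most $2\sqrt C$.

From one of the fixed sequences $\mathbf x$, draw $s=32m^2$ positions independently and uniformly. Let $\hat L(f,\mathbf x)$ be the average loss of $f$ at these positions. Hoeffding's (1963) inequality says that an average of $s$ independent variables, each in an interval of length $c$, deviates from its mean by more than $\eta$ with probability at most $2e^{-2s\eta^2/c^2}$. Take $c=4\sqrt C$ and $\eta=\sqrt{rC/m}$. A union bound over unordered pairs shows that

$$|L(f,\mathbf x)-L(g,\mathbf x)|\le|\hat L(f,\mathbf x)-\hat L(g,\mathbf x)|+\eta\qquad\text{for all }f,g\in G,\tag{4}$$

except with probability at most $r^216^me^{-4mr}<1$. For each of the $2m$ sequences, fix positions for which (4) holds.

Apply Definition 1 to the resulting $64m^3$ examples with $\epsilon=\sqrt{K/n}\ge\eta$. Group the members of $G$ by their approximant, and choose one representative from each group. By (4), the losses of an expert and its representative differ by at most $2\epsilon+\eta\le3\epsilon$ on each sequence. The representatives form at most $|\mathcal H'|^r\le2^n$ pools. The proof of (3) now applies with rounding error $3\epsilon$. ∎

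### 4.2. The dependence on the sample size

For fixed $r$, $C$, $b$ and $T$, integrating Theorem 1 over $\delta$ gives $\mathbb E\Delta=O(\log^{3/2}(m)/\sqrt m)$. The next example shows that no proof can improve this order for general classes and alphabets.

**Proposition 2** *Let $m\ge8$ and $J=\lfloor\log(m)/3\rfloor$. There is an instance of Theorem 1 with $r=b=1$, $T=2$ and $C=6$ in which*

$$\mathbb E\sup_F\big(L_{\mathcal D}(F)-L_S(F)\big)\ge\frac{J^{3/2}}{24\sqrt m}.$$

**Proof** For $1\le j\le J$ let $d_j=j4^j\le m$, and take $\Sigma=\prod_{j=1}^J\{1,\dots,d_j\}$. Let $\mathcal D$ output the sequence $(u,u)$, with $u$ uniform in $\Sigma$. Let $Y=[0,1]$ and $\ell(y,\cdot)=y$. An expert is specified by sets $A_j\subseteq\{1,\dots,d_j\}$. It predicts $0$ on the empty history, and $\sum_j2^{-j}\mathbb 1_{[u_j\in A_j]}$ on any history that begins with $u$.

We first check the complexity. For $\epsilon\ge1$, one expert is a cover. For $\epsilon<1$, let $n$ be the least integer with $2^{-n}\le\epsilon$, so that $4^n<4/\epsilon^2$. Emptying the sets $A_j$ with $j>n$ changes each loss by at most $\epsilon$. On $q$ examples, the choices of $A_j$ produce at most $2^{\min(q,d_j)}\le(2q)^{4^j}$ patterns, as one sees by treating $q\le4^j$ and $q>4^j$ separately. Since $\sum_{j=1}^n4^j\le6/\epsilon^2$, the class has complexity $6$.

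Let $N_{j,a}$ count the training sequences with $u_j=a$. Optimizing each $A_j$ separately gives

$$\sup_F\big(L_{\mathcal D}(F)-L_S(F)\big)=\frac1{4m}\sum_{j=1}^J2^{-j}\sum_{a=1}^{d_j}\Big|N_{j,a}-\frac m{d_j}\Big|.$$

Put $\mu=m/d_j\ge1$. The centered binomial $X=N_{j,a}-\mu$ satisfies $\mathbb EX^2\ge3\mu/4$ and $\mathbb EX^4\le3\mu^2+\mu\le4\mu^2$. By Hölder's inequality,

$$\mathbb E|X|\ge\frac{(\mathbb EX^2)^{3/2}}{(\mathbb EX^4)^{1/2}}\ge\frac{\sqrt\mu}4.$$

The expected supremum is therefore at least $\frac1{16}\sum_{j=1}^J\sqrt{j/m}\ge J^{3/2}/(24\sqrt m)$. ∎

## 5. Related Work

Eban et al. (2012) outline their proof and defer the details to a long version, which we have not seen. They cover the class of hindsight losses and bound its Rademacher complexity by a variant of Dudley's (1967) chaining, similar to that of Srebro et al. (2010). Foster and Rakhlin (2019) and Attias and Kontorovich (2021) treat minima and more general aggregations of several functions. Their Rademacher bounds also combine a product of covers with the truncated entropy integral. Our rounding of a pool, one expert at a time, is the same product cover.

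A complete proof along that route needs a maximal inequality for finite classes, the truncated chaining theorem, and an evaluation of the integral at a suitable cutoff. It also needs the Rademacher generalization bound (Bartlett and Mendelson, 2002), which rests on symmetrization and McDiarmid's (1989) inequality. We keep the symmetrization, which goes back to Vapnik and Chervonenkis (1971), and we keep a maximal inequality in the form of Lemma 1. Equations (2) and (3) and Markov's inequality replace the rest.

The closest work in technique is that of Dirksen (2015). He avoids concentration inequalities by bounding the $p$-th moment of a supremum and starting the chain at a set of about $2^p$ points. We borrow this idea. His theorem is much more general than ours. Its proof takes a union bound over the tails at all levels and integrates back to moments, and it leaves a chaining functional to be estimated in each application. Our argument works with moments throughout and has no such functional.

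The other ingredients also have precedents. Approximating sets whose size squares at each step are characteristic of generic chaining (Talagrand, 2001). Controlling $2^n$ variables through their $n$-th moments is a standard device there (see Latała and Tkocz, 2015). The moment expansion in Lemma 1 is the classical one behind Khintchine's inequality, and the sampling in Proposition 1 is in the spirit of Maurey's empirical method. When unrolled, (3) is itself a chaining argument. Our contribution is to formulate it as a recursion on list size, with equal increments and the exact endpoint (2). That endpoint is elementary, and we claim no priority for it in isolation.

Recently, Alon et al. (2026) obtained the optimal uniform convergence bound $\gamma+O(\sqrt{d/m})$, at constant confidence, for classes of fat-shattering dimension $d$ at a single scale $\gamma$. When $d$ is of order $1/\gamma^2$ this gives $m^{-1/4}$, so it does not replace Theorem 1. Rudelson and Vershynin (2006) showed that an integral over scales cannot in general be replaced by the contribution of the worst scale. Proposition 2 exhibits the same phenomenon under Definition 1.

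## 6. Discussion

We have derived the generalization bound for learned pools of experts from one moment estimate and one recursion. The covering exponent $1/\epsilon^2$, which makes the entropy integral diverge, is exactly the exponent for which every step of the recursion has the same cost.

The proof of Theorem 1 uses only one property of the hindsight loss: it moves by at most $\epsilon$ when every per-symbol loss of every expert does. The same bound therefore holds for any other criterion with this property and with values in $[0,b]$. One example is the average loss of the best schedule that switches among the experts of the pool a limited number of times.
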